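# Spectral Lower Bounds for Smooth Games Need Three Players

Claude

*Autonomous unpublished manuscript*

## Abstract

The asymptotic convergence factor of a spectral shape limits methods that treat a game as an unstructured vector field. We determine how far this limit can be beaten by methods that know which coordinates belong to which player. For convex shapes, we find the optimal factor for every number of players $n\ge2$. With three or more players, no adaptive or randomized method improves on the spectral bound. With two, the optimum solves an extremal problem over analytic functions and is approached by momentum methods. For strongly monotone games, it lies strictly between the factors of zero-sum games and of variational inequalities. Beyond convex shapes the gap becomes polynomial. On a notched sector, general-sum games with two players need $\Theta(\sqrt\kappa)$ rounds per digit of accuracy, while games with three need $\Theta(\kappa^\alpha)$, with $\alpha$ as close to $1$ as we wish.

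## 1 Introduction

Azizian et al. (2020) measure the difficulty of a family of games by its *spectral shape*, a set $K\subset\mathbb C$ containing the eigenvalues of the Jacobians. Their lower bound is the asymptotic convergence factor $\underline\rho(K)$, which they use to decide when acceleration is possible.

This bound covers methods that stay in the span of past gradients, and such methods cannot tell a game from a variational inequality. Yet a game has more structure. Its coordinates are divided among players, and each diagonal block of its Jacobian is a Hessian, hence symmetric.

Structure can be exploited. Shugart and Altschuler (2025) beat the spectral bound for strongly monotone quadratic problems by a factor $3\sqrt3/4$ in the two-player zero-sum case. The standard hard instances for the spectral bound are themselves zero-sum, so they do not show that any class of games is as hard as its shape suggests. We therefore ask:

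> *How many players does it take to make a spectral shape hard?*

**Contributions.** The answer is three, exactly on convex shapes and up to constants on the nonconvex family that we study.

**1.** On every convex shape, three-player games attain the spectral bound at every horizon, against all adaptive and randomized methods. On any shape with interior, a bounded number of players does the same (Thm. 1).

**2.** We characterize the optimal factor for general-sum two-player games on every convex shape (Thm. 2). For strongly monotone games, this gives a strict hierarchy: zero-sum, two players, three players (Cor. 1).

**3.** On notched sectors, two-player games beat the spectral bound by a polynomial factor and three-player games do not. We prove matching upper and lower bounds, including the dependence on the width of the notch (Thm. 3).

**Organisation.** We fix the model in §3 and treat three or more players in §4. Two-player games are studied on convex shapes in §5 and on notched sectors in §6. The remaining proofs are in the appendix.

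## 2 Related work

**Matrix iteration theory.** The factor $\underline\rho(K)$ comes from Eiermann and Niethammer (1983); see also Nevanlinna (1993). Beckermann et al. (2005) computed it for the circular segment that describes strongly monotone operators. Two classical ideas enter our algorithms: the sign symmetry of two-block matrices (Young, 1971) and preconditioning by the symmetric part (Concus and Golub, 1976). The duality behind Thm. 2 follows the pattern of results on polynomial hulls with convex fibers (Alexander and Wermer, 1985) and on robust control (Rantzer and Megretski, 1994).

**Oracle lower bounds.** Chewi et al. (2024) reduced adaptive randomized algorithms to block Krylov methods, and Dereziński et al. (2026) applied this reduction to linear systems. Chen et al. (2026) showed that residual polynomials determine, up to constants, the complexity of normal systems without access to the transpose. They also obtained the sector exponent that we call $\alpha$. These works impose no block structure. Our Lem. 1 is a variant of their technique that allows parallel queries and loses nothing in the exponent.

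**Acceleration for games.** Ibrahim et al. (2020) give lower bounds for games in terms of spectral bounds on the Jacobian and its blocks, under span or stationarity assumptions. Kim et al. (2022) tune momentum extragradient to further shapes. The closest work is Shugart and Altschuler (2025), who obtain constant-factor gains for zero-sum games and ask about larger gaps. Our upper bounds need no relation between the two losses, and one of our gaps is polynomial.

## 3 Setting and notation

Player $i\in\{1,\dots,n\}$ controls a block $\omega^{(i)}$ of $\omega\in\mathbb R^d$ and has loss $l_i$. The vector field $F$ has blocks $F_i=\nabla_{\omega^{(i)}}l_i$. For quadratic losses,
$$F(\omega)=A(\omega-\omega^*),\qquad A_{ii}=A_{ii}^T\quad\text{for all }i,$$
and every such field comes from a game. We write $A_{\rm d}$ for the block-diagonal part of $A$, and $W(A)=\{v^*Av:v\in\mathbb C^d,\ \|v\|=1\}$ for its numerical range.

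### 3.1 First-order methods

**Definition 1.** In each *round*, a method chooses a point $\omega^{[i]}\in\mathbb R^d$ for every player $i$, and then receives all the vectors $F_i(\omega^{[i]})$. After $t$ rounds it returns $\omega_t$. Its choices may depend on $K$, the block sizes, all previous answers and a random seed.

A round costs one gradient per player, as does an evaluation of $F$. Diagonal rescaling and Anderson acceleration are covered. An alternating sweep counts as $n$ rounds. Our lower bounds remain true with any fixed number of queries per round.

### 3.2 Problem class

A *shape* is a nonempty compact subset $K$ of the open right half-plane that is symmetric about the real axis. Let $\mathcal P_t$ be the real polynomials of degree at most $t$ with $p(0)=1$, and set
$$E_t(K)=\min_{p\in\mathcal P_t}\max_K|p|,\qquad \underline\rho(K)=\inf_{t\ge1}E_t(K)^{1/t}=\lim_{t\to\infty}E_t(K)^{1/t}<1 .$$

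Eigenvalues alone give no dimension-free guarantee at a finite horizon. We therefore let $\mathcal G_n(K)$ be the quadratic $n$-player games, of any dimension, whose Jacobian is normal with spectrum in $K$.

Let $e_n(t,K)$ be the infimum of the $\varepsilon$ for which some $t$-round method achieves $\|\omega_t-\omega^*\|\le\varepsilon\|\omega^*\|$, with probability at least $1/2$, on each game of $\mathcal G_n(K)$. The *optimal factor* is
$$\rho_n(K)=\limsup_{t\to\infty}e_n(t,K)^{1/t}.$$
Every $p\in\mathcal P_t$ can be implemented in $t$ rounds, so $e_n(t,K)\le E_t(K)$ and $\rho_n(K)\le\underline\rho(K)$.

Normality is not needed when $K$ is convex. The factors in §4 and §5 are the same on the larger class $W(A)\subset K$, by fact (A1) of Appendix A and by Thm. 2.

### 3.3 Geometric intuition

Take a unit vector $v\in\mathbb C^d$, and form $v_k$ by multiplying its $j$-th block by $e^{2\pi ijk/n}$. Then
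$$\frac1n\sum_{k=0}^{n-1}v_k^*Av_k=v^*A_{\rm d}v\in\mathbb R .$$
Thus each point of $W(A)$ has $n-1$ companions that cancel its imaginary part.

With two players, a single companion must cancel all of it. Writing $D=\operatorname{diag}(I,-I)$, we have $A+DAD=2A_{\rm d}$. If $W(A)\subset K$, it follows that
$$(v^*Av,\ v^*A_{\rm d}v)\in X(K):=\{(a,s)\in\mathbb C\times\mathbb R:\ a\in K,\ 2s-a\in K\}.\tag{1}$$

With three players, each companion need only cancel half. Every planar convex set contains a reflected copy of itself of half the size, so the constraint then costs nothing.

## 4 Asymptotic convergence factor of games

### 4.1 Lower bounds for all methods

For a compact set $X\subset(\mathbb C\setminus\{0\})\times\mathbb R$, define
$$E_t(X)=\min_q\max_{(a,s)\in X}|1-a\,q(a,s)|,$$
where $q$ ranges over real polynomials of total degree at most $t-1$. In particular, $E_t(K\times\{0\})=E_t(K)$.

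Let $[a]$ be the real $2\times2$ matrix of multiplication by $a$ on $\mathbb C\simeq\mathbb R^2$. A *model* of $X$ is a pair of real matrices $(B,C)$ which, in some orthonormal basis, is a direct sum of pairs $([a],sI_2)$ with $(a,s)\in X$.

**Lemma 1.** *Fix $t,m\ge1$ and $\varepsilon<E_t(X)$. There are a random model $(B,C)$ of $X$, of arbitrarily large dimension, and a random unit vector $x^*$ with the following property. Suppose that in each of $t$ rounds an algorithm submits $m$ vectors $v$ and receives $Bv$, $Cv$ and $Bx^*$. Then its output lies within distance $\varepsilon$ of $x^*$ with probability at most $1/4$.*

The proof is in Appendix B.

### 4.2 Three or more players

**Proposition 1.** *Let $K'\subset K$ be shapes and let $n\ge3$ be odd. If $\lambda_0-K'/(n-1)\subset K$ for some $\lambda_0\in\mathbb C$, then $e_{n'}(t,K)\ge E_t(K')$ for all $n'\ge n$ and $t\ge1$.*

*Proof.* Let $u=(1,\dots,1)^T/\sqrt n$ and $Q=I-uu^T$. Since $n-1$ is even, there is a real skew-symmetric $J$ with $Ju=0$ and $J^2=-Q$. Take $B$ and $x^*$ from Lem. 1 with $X=K'\times\{0\}$ and $m=nn'$, and set
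$$A=\Big(uu^T-\frac{Q}{n-1}\Big)\otimes B+\big(\Re\lambda_0\,Q+\Im\lambda_0\,J\big)\otimes I,\qquad \omega^*=u\otimes x^* .$$
Both $uu^T-Q/(n-1)$ and $J$ have zero diagonal. The diagonal blocks of $A$ therefore equal $(1-1/n)\Re\lambda_0\,I$, and $A$ defines an $n$-player game. Subdividing blocks turns it into an $n'$-player game.

In a unitary eigenbasis of $J$, the matrix $A$ is block diagonal, with blocks $B$, $\lambda_0I-B/(n-1)$ and $\bar\lambda_0I-B/(n-1)$. Hence $A$ is normal with spectrum in $K$.

One round of Lem. 1 simulates one round of the game. Moreover, $(u^T\otimes I)\omega_t$ is within $\|\omega_t-\omega^*\|$ of $x^*$. The lemma gives the claim. ∎

**Theorem 1.** *We have $e_n(t,K)=E_t(K)$ for all $t\ge1$, and hence $\rho_n(K)=\underline\rho(K)$, in each of the following cases:*

1. *the shape $K$ is convex and $n\ge3$;*
2. *the shape $K$ contains a disc of radius $\delta$ and $n\ge2+\max_K|\lambda|/\delta$.*

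*Proof.* Apply Prop. 1 with $K'=K$. In the first case, use three players and $\lambda_0=3c/2$, where $c$ is the centroid of $K$. The required inclusion is (A2). In the second case, use whichever of $n$ and $n-1$ is odd, and let $\lambda_0$ be the centre of the disc. ∎

The diagonal blocks of these games are a known multiple of the identity, so a best response is just a gradient step. Best-response oracles therefore do not circumvent the lower bound.

## 5 Acceleration in two-player games

### 5.1 The optimal factor

Given a model $(B,C)$ of $X(K)$, consider
$$A=\begin{pmatrix}C&B-C\\B-C&C\end{pmatrix},\qquad\omega^*=\frac1{\sqrt2}\begin{pmatrix}x^*\\x^*\end{pmatrix}.$$
The block $C$ is symmetric, and $A$ is orthogonally similar to $B\oplus(2C-B)$. This game is thus in $\mathcal G_2(K)$. As in Prop. 1, Lem. 1 gives, for every shape,
$$e_2(t,K)\ge E_t(X(K)).\tag{2}$$

Let $H^\infty$ denote the bounded analytic functions on the unit disc.

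**Definition 2.** Let $K$ be compact and convex. A pair of functions $(a,s)$ on the punctured unit disc is *admissible* if $za(z)$ and $zs(z)$ belong to $H^\infty$, and $(a,s)\in X(K)$ almost everywhere on the unit circle. For a convex shape, set
$$r(K)=\sup\{|z|:\ 0<|z|<1,\ a(z)=0,\ (a,s)\text{ admissible}\},\qquad \sup\emptyset=0.$$

Since $s$ is real on the circle, it is a trigonometric polynomial of degree at most one there. Without the constraint $2s-a\in K$, the supremum would be $\underline\rho(K)$.

The matching algorithm is a momentum method in which each player extrapolates its own moves and its opponent's moves differently. Writing $\omega_t=(x_t,y_t)$, it reads
$$\begin{aligned}x_t&=\sum_{k=1}^p\beta_kx_{t-k}-\eta F_1\Big(\sum_{k=1}^p\gamma'_kx_{t-k},\ \sum_{k=1}^p\gamma_ky_{t-k}\Big),\\ y_t&=\sum_{k=1}^p\beta_ky_{t-k}-\eta F_2\Big(\sum_{k=1}^p\gamma_kx_{t-k},\ \sum_{k=1}^p\gamma'_ky_{t-k}\Big).\end{aligned}\tag{3}$$
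Each of the sequences $\beta,\gamma,\gamma'$ sums to one, and $\omega_t=\omega_0$ for $t\le0$. One iteration uses one round.

**Theorem 2.** *For every convex shape, $\rho_2(K)=r(K)$. More precisely:*

1. *$e_2(t,K)\ge r(K)^t$ for all $t\ge1$.*
2. *For each $r\in(r(K),1)$, there are a method (3) and a constant $c$, depending only on $K$ and $r$, such that $\|\omega_t-\omega^*\|\le c\,r^t\|\omega_0-\omega^*\|$ on every quadratic two-player game with $W(A)\subset K$.*

*For $C^2$ losses with $F(\omega^*)=0$ and $W(\mathbf J_F(\omega^*))\subset K$, the same method converges locally at rate $O((r+\epsilon)^t)$ for every $\epsilon>0$.*

The proof (Appendix C.1) shows that admissible pairs and methods of the form (3) are dual objects.

### 5.2 Comparison with the spectral bound

Let $\Psi$ be a conformal map from the punctured unit disc onto $\mathbb C\setminus K$, with its pole at $0$.

**Proposition 2.** *Let $K$ be a convex shape with more than one point. Then*
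$$\underline\rho(K)^2\le\rho_2(K)\le\underline\rho(K).$$
*Equality holds on the right if and only if $2s-\Psi\in K$ on the unit circle for some real trigonometric polynomial $s$ of degree at most one. In particular, it holds when $K$ has a centre of symmetry.*

On a convex shape, two players thus save at most half of the rounds. On the ellipses of Azizian et al. (2020) they save nothing, and Polyak momentum has the optimal factor among all methods for every $n\ge2$.

### 5.3 Strongly monotone games

Let $0<\mu<L$, $\kappa=L/\mu$ and $K=\{\Re\lambda\ge\mu,\ |\lambda|\le L\}$. The class of quadratic games that are $\mu$-strongly monotone and $L$-Lipschitz contains $\mathcal G_n(K)$, and its members satisfy $W(A)\subset K$. Its optimal factor is therefore $\rho_n=\rho_n(K)$.

**Corollary 1.** *Let $\phi=\arccos(1/\kappa)$. For every $\kappa>1$,*
$$\sqrt{\frac{\kappa-1}{\kappa+1}}\ <\ \rho_2\ <\ \rho_3=\rho_4=\dots=2\sin\frac{\pi\phi}{4\pi-2\phi}.$$
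*Both gaps persist at leading order as $\kappa\to\infty$:*
$$\frac4{3\sqrt3}=\lim\kappa\log\frac1{\rho_3}<\liminf\kappa\log\frac1{\rho_2}\le\limsup\kappa\log\frac1{\rho_2}<1 .$$

The factor $\sqrt{(\kappa-1)/(\kappa+1)}$ is achievable on zero-sum games, where $DA$ is symmetric with spectrum in $\pm[\mu,L]$ (Shugart and Altschuler, 2025). Part of the zero-sum gain is thus due to having only two players, and none of the gain survives a third.

## 6 Beyond convex shapes

Convexity supplied the companions of §3.3. We now remove them by cutting a notch along the real axis. Fix $\theta\in(0,\pi/2)$, put $T=\tan\theta$, and let $2\le\tau\le\kappa=L/\mu$. Define
$$V=\{x+iy:\ \mu\le x\le L,\ \ Tx/\tau\le|y|\le Tx\},\qquad\alpha=\frac{\pi}{2(\pi-\theta)}\in\Big(\frac12,1\Big).$$

We measure the number of rounds per digit by $\chi(\rho)=(1+\rho)/(1-\rho)$, which satisfies
$$\max(1,2/\sigma)\le\chi(e^{-\sigma})\le1+2/\sigma\qquad(\sigma>0).\tag{4}$$

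**Theorem 3.** *With constants depending only on $\theta$, we have $\chi(\underline\rho(V))=\Theta(\kappa^\alpha)$ and*
$$\chi(\rho_n(V))=\begin{cases}\Theta\big(\sqrt\kappa\;\tau^{\alpha-1/2}\big),&n=2,\\ \Theta(\kappa^\alpha),&n\ge3.\end{cases}$$

For fixed $\tau$, two-player games are as fast as convex minimization at every angle $\theta$, although the exponent $\alpha$ of the spectral bound tends to $1$ as $\theta\to\pi/2$. For comparison, accelerated consensus optimization (Azizian et al., 2020) guarantees $O(\kappa)$ here and uses transposed Jacobians. Our method is oblivious, and each of its rounds can be replaced by two evaluations of $F$.

The upper bound extends beyond normal matrices. Write $A=H+S$, with $H$ symmetric and $S$ skew-symmetric, and let $|S|=(S^TS)^{1/2}$. We only use that damping and rotation are comparable:
$$\mu I\preceq H\preceq LI,\qquad|S|\preceq T\,H\preceq\tau|S|.\tag{5}$$
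With two players, $|S|$ is block diagonal. Under (5), the players' own Hessians then form a good preconditioner, which Chebyshev iteration can approximately invert.

This gives an inner loop of length $O(\sqrt{\kappa/\tau})$ within an outer loop of length $O(\tau^\alpha)$. The next lemma shows that the product of the two costs is unavoidable.

**Lemma 2.** *Let $\Gamma$ be a shape with $\underline\rho(\Gamma)>0$, let $0<s_0\le s_1$, and let $X=\{(sw,s):s\in[s_0,s_1],\ w\in\Gamma\}$. Then $E_t(X)\ge r^t$ for all $t\ge1$, where*
$$\chi(r)=\sqrt{s_1/s_0}\ \chi(\underline\rho(\Gamma)).$$

Both results are proved in Appendix D.

## 7 Conclusion

From three players on, a convex spectral shape describes the worst-case difficulty of quadratic games exactly. With two players, the relevant object is the set $X(K)$ of pairs of points with opposite imaginary parts. The resulting gain is at most a factor of two on convex shapes, and can be nearly quadratic on others.

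Three questions remain open. We have no closed form for $\rho_2$ in Cor. 1. We do not know whether $\rho_2<\rho_3$ still holds there when both players must query the same point. Nor do we know whether three players attain the spectral bound, up to constants, on every shape.

## A Classical results

**(A1)** For every square matrix $A$ and polynomial $p$, we have $\|p(A)\|\le(1+\sqrt2)\max_{W(A)}|p|$ (Crouzeix and Palencia, 2017).

**(A2)** A compact convex set $K\subset\mathbb C$ with centroid $c$ satisfies $(3c-K)/2\subset K$. This is the Minkowski–Radon theorem (Bonnesen and Fenchel, 1934).

**(A3)** Let $K$ be compact and convex, with more than one point (Pommerenke, 1975; Nevanlinna, 1993).

- The map $\Psi$ is unique up to rotation of the disc. It has a simple pole at $0$ and extends continuously to the circle, which it maps onto $\partial K$.
- The function $\Phi(w)=\Psi(1/w)$ satisfies $\Re(1+w\Phi''/\Phi')>0$ for $|w|>1$.
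- The Green function $g=-\log|\Psi^{-1}|$, extended by $0$ on $K$, is continuous and subharmonic on $\mathbb C$. It decreases when $K$ grows.
- If $K$ is a shape, then $\underline\rho(K)=e^{-g(0)}$.

**(A4)** A polynomial of degree at most $t$ satisfies $|p(\xi)|\le(2|\xi|+1)^t\max_{[-1,1]}|p|$ for all $\xi\in\mathbb C$ (Bernstein). Chebyshev polynomials give $E_k([s_0,s_1])\le2\exp(-2k\sqrt{s_0/s_1})$.

## B Proof of the general lower bound

*Proof of Lem. 1.* Write $E=E_t(X)$.

**A hard instance for span methods.** This step follows Greenbaum and Gurvits (1994). Let $q^*$ minimize the convex function $q\mapsto\max_X|1-aq|^2$. Its subdifferential at $q^*$ is the convex hull of the gradients at the maximizing points. Hence there are maximizing points $(a_j,s_j)$, $1\le j\le k$, and probability weights $\nu_j$ such that $q^*$ is stationary for
$$q\mapsto\sum_j\nu_j|1-a_jq(a_j,s_j)|^2 .$$
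This convex quadratic therefore has minimum $E^2$.

On $\mathbb R^{2k}\simeq\mathbb C^k$, set $B_0=\bigoplus[a_j]$, $C_0=\bigoplus s_jI_2$ and $x_0=(\sqrt{\nu_j})_j$. Define
$$\mathcal K_0=\{0\},\qquad\mathcal K_j=\{q(B_0,C_0)B_0x_0:\ q\text{ real},\ \deg q\le j-1\}.$$
Then $\|x_0\|=1$ and $\operatorname{dist}(x_0,\mathcal K_t)=E$.

**Hiding the instance.** On $\mathbb R^{2k}\otimes\mathbb R^N$, let $B_1=B_0\otimes I$, $C_1=C_0\otimes I$ and $x_1=x_0\otimes e_1$. For a Haar-distributed orthogonal matrix $U$, set
$$(B,C,x^*)=(UB_1U^T,\ UC_1U^T,\ Ux_1).$$
By conditioning on its seed, we may assume that the algorithm is deterministic. We treat its output $\hat x$ as one last, unanswered query.

We sample $U$ gradually, using $mt+1$ independent standard Gaussian vectors. At each stage, $U$ has been fixed on a subspace $\mathcal V$, initially $\{0\}$, and is conditionally uniform among the orthogonal extensions.

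To process a query $v$, let $v'$ be its component orthogonal to $U\mathcal V$. If $v'\neq0$, then $U^Tv'/\|v'\|$ is conditionally uniform on the unit sphere of $\mathcal V^\perp$. We generate it as the normalized projection of a fresh Gaussian vector onto $\mathcal V^\perp$, and add it to $\mathcal V$. Now $U^Tv$ is known and lies in $\mathcal V$.

Once all queries of a round are processed, we add $B_1x_1$ and the vectors $B_1U^Tv$ and $C_1U^Tv$ to $\mathcal V$. We then sample $U$ on the enlarged space from its conditional law. This determines the answers and preserves conditional uniformity.

**The error.** View the Gaussian vectors as $2k\times N$ matrices, and let $Y\subset\mathbb R^N$ be the span of all their rows. The space $Z=\mathbb R^{2k}\otimes Y$ contains these vectors and is invariant under $B_1$ and $C_1$. By induction, $\mathcal V\subset\mathcal K_j\otimes e_1+Z$ after $j$ rounds. Consequently,
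$$U^T\hat x\in\mathcal K_t\otimes e_1+Z .$$

Let $f$ be the projection of $e_1$ onto $Y^\perp$. The contraction $I\otimes f^T/\|f\|$ annihilates $Z$ and sends $x\otimes e_1$ to $\|f\|x$. Therefore $\|\hat x-x^*\|\ge\|f\|E$.

By rotation invariance, $\mathbb E[1-\|f\|^2]\le2k(mt+1)/N$. For large $N$, Markov's inequality gives $\|f\|E>\varepsilon$ with probability at least $3/4$. ∎

## C Proofs for two players on convex shapes

### C.1 The optimal factor

**Lemma 3.** *Let $K$ be a convex shape and let $r(K)<r<1$. There are real polynomials $m_0,m_1,m_2$ with*
$$m_1(0)=m_2(0)=0,\qquad m_0(r)=m_2(r)=0,\tag{6}$$
*such that $\Re\big(m_0(z)+m_1(z)a+m_2(z)s\big)>0$ for all $|z|\le1$ and $(a,s)\in X(K)$.*

*Proof.* Consider the functions $\Re(m_0+m_1a+m_2s)$ on the compact set $\{|z|=1\}\times X(K)$, where the $m_j$ are complex polynomials satisfying (6). They form a real vector space. Suppose that none of them is strictly positive.

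By the Hahn–Banach and Riesz theorems, some probability measure $\nu$ annihilates this space. Each $m_j$ may be chosen separately and multiplied by $i$, so
$$\int m_0\,d\nu=\int m_1a\,d\nu=\int m_2s\,d\nu=0 .$$

Taking $m_0=z^k-r^k$ shows that the $z$-marginal of $\nu$ is the Poisson measure at $r$. Its density on the circle is
$$\frac{1-r^2}{|z-r|^2}=\frac{(1-r^2)z}{(z-r)(1-rz)}.$$
Let $(a(z),s(z))$ be the conditional mean of $(a,s)$ given $z$. It belongs to $X(K)$ almost everywhere, because $X(K)$ is compact and convex.

Now take $m_1=z^k$ and $m_2=z^k(z-r)$ for $k\ge1$. We find that the bounded functions
$$\frac{z\,a(z)}{(z-r)(1-rz)}\qquad\text{and}\qquad\frac{z\,s(z)}{1-rz}$$
have no Fourier coefficients of negative index, so they belong to $H^\infty$. Thus $(a,s)$ is admissible and $a(r)=0$, which contradicts $r>r(K)$.

A strictly positive function therefore exists. As $X(K)$ is invariant under $a\mapsto\bar a$, averaging $m_j(z)$ with $\overline{m_j(\bar z)}$ makes the coefficients real and preserves both (6) and positivity. Positivity extends to the disc by harmonicity. ∎

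*Proof of Thm. 2.* **Lower bound.** Let $(a,s)$ be admissible with $a(z_0)=0$, and let $\deg q\le t-1$. The function
$$z^t\big(1-a(z)\,q(a(z),s(z))\big)$$
belongs to $H^\infty$ and equals $z_0^t$ at $z_0$. The maximum principle gives $E_t(X(K))\ge|z_0|^t$, and (2) concludes.

**Upper bound.** Take the polynomials of Lem. 3. Positivity at $z=0$ and at $z=r$ gives $m_0(0)>0$ and $m_1(r)>0$. Scale them so that $m_0(0)=1$, put $\eta=m_1(r)$, and define the coefficients of (3) by
$$m_0(r\zeta)=1-\sum_{k=1}^p\beta_k\zeta^k,\qquad m_1(r\zeta)=\eta\sum_{k=1}^p\gamma_k\zeta^k,\qquad(m_1+m_2)(r\zeta)=\eta\sum_{k=1}^p\gamma'_k\zeta^k .$$
By (6), each sequence sums to one. Let
$$M(z)=m_0(z)I+m_1(z)A+m_2(z)A_{\rm d}=\sum_{k=0}^pM_kz^k .$$
Let $\delta>0$ be the minimum of the real part in Lem. 3. By (1), $\Re\,v^*M(z)v\ge\delta$ for all unit vectors $v$ and all $|z|\le1$. Hence $\|M(z)^{-1}\|\le1/\delta$ on the closed disc.

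Put $f_t=r^{-t}(\omega_t-\omega^*)$. The recursion (3) reads $\sum_{k=0}^pM_kf_{t-k}=0$ for $t\ge1$. As formal power series,
$$\sum_{t\ge1}f_tz^t=-M(z)^{-1}\sum_{t=1}^pz^t\sum_{k=t}^pM_kf_{t-k}.$$
The right side is analytic on the closed disc. Since $\|A_{\rm d}\|\le\|A\|\le2\max_K|\lambda|$, its norm there is at most $c\max_{-p<j\le0}\|f_j\|$, with $c$ depending only on $K$ and $r$. Cauchy's estimate gives the same bound on every $\|f_t\|$.

This argument allows arbitrary initial values, so the companion matrix of the recursion has spectral radius at most $r$. For $C^2$ losses, that matrix, with $A=\mathbf J_F(\omega^*)$, is the Jacobian of the augmented iteration at its fixed point. A $C^1$ iteration whose Jacobian there has spectral radius at most $r<1$ converges locally at rate $O((r+\epsilon)^t)$ (Polyak, 1987). ∎

### C.2 Comparison with the spectral bound

**Lemma 4.** *Let $K$ be compact and convex, with more than one point.*

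1. *Every sequence of admissible pairs has a subsequence that converges, locally uniformly in the punctured disc, to an admissible pair.*
2. *For an admissible pair, $u_a(z):=g(a(z))+\log|z|\le0$. If equality holds at one point of the punctured disc, then $a(z)=\Psi(e^{i\varphi}z)$ for some $\varphi$.*

*Proof.* The boundary values of admissible pairs form a bounded, closed and convex subset of $L^2$. This set is weakly compact, and Cauchy's formula turns weak convergence into locally uniform convergence. This proves the first claim.

The function $u_a$ is subharmonic. It is bounded above, because $|a(z)|=O(1/|z|)$ and $g(\lambda)\le\log(1+|\lambda|)+O(1)$. It therefore extends subharmonically across $0$. Its radial limits vanish almost everywhere, so $u_a\le0$.

If $u_a$ vanishes at an interior point, it vanishes identically. Then $a$ avoids $K$, and the analytic function $\Psi^{-1}\circ a$ has modulus $|z|$. It is thus a rotation. ∎

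*Proof of Prop. 2.* Write $\rho=\underline\rho(K)$ and normalize $\Psi$ by $\Psi(\rho)=0$.

If $(\Psi,s)$ is admissible for some $s$, then $r(K)\ge\rho$. Conversely, suppose that $r(K)=\rho$. Admissibility is invariant under rotations of the disc, so Lem. 4 gives an admissible pair with $a(\rho)=0$. Then $u_a(\rho)=0$, whence $a=\Psi$. If $K$ has a centre of symmetry, that centre is real and can serve as a constant $s$.

For the lower bound, let $\mu=\min(K\cap\mathbb R)$ and let $c$ be the centroid. The pair
$$a=\frac{\Psi+\mu}2,\qquad s=\frac{3c+\mu}4$$
is admissible, since $2s-a=(3c-\Psi)/2\in K$ on the circle by (A2).

By symmetry, $\Psi$ maps $(0,1)$ increasingly onto $(-\infty,\mu)$. The function $f(\sigma)=\mu-\Psi(e^{-\sigma})$ is increasing, with $f(0)=0$. It is convex, because $f''/f'=1+w\Phi''/\Phi'>0$ at $w=e^\sigma$. From $f(\log(1/\rho))=\mu$ we get $f(2\log(1/\rho))\ge2\mu$. So $a$ has a zero in $[\rho^2,1)$. ∎

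### C.3 Strongly monotone games

*Proof of Cor. 1.* Beckermann et al. (2005) give $\underline\rho(K)=2\sin\frac{\pi\phi}{4\pi-2\phi}$, which equals $1-\frac4{3\sqrt3\,\kappa}+O(\kappa^{-2})$. With Thm. 1, this settles $n\ge3$. Put $h=\sqrt{L^2-\mu^2}$.

**Two players are easier than three.** Suppose that $(\Psi,s)$ is admissible. Then $s\ge\mu$ on the circle. The corners $\mu\pm ih$ are the only points of $K$ at heights $\pm h$, so $s=\mu$ at their two preimages. A nonnegative trigonometric polynomial of degree at most one with two distinct zeros vanishes identically. Thus $s\equiv\mu$.

At the preimage of $L$ we obtain $2\mu-L\in K$, which is false. Prop. 2 gives $\rho_2<\rho_3$. The same contradiction arises for the half-disc, where $\mu=0$.

**This gap persists.** Set $L=1$ and write $K_\mu$ and $g_\mu$ for the set and its Green function. Suppose that $\log\rho_2/\log\rho_3\to1$ along a sequence $\mu\to0$. By Lem. 4, there are admissible pairs with $a_\mu(r_\mu)=0$, where $r_\mu=\rho_2(K_\mu)\to1$. The functions $u_\mu=g_\mu\circ a_\mu+\log|z|\le0$ then satisfy $u_\mu(r_\mu)=o(\log(1/r_\mu))$.

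In the annulus $1/2<|z|<1$, harmonic measure at $r\ge3/4$ has density at least $c_0\log(1/r)$ on the inner circle, with $c_0>0$ absolute. Indeed, the Poisson kernel is bounded below on $|z|=3/4$, and the minimum principle compares it with $\log(1/|z|)$ beyond that circle. Hence
$$u_\mu(r_\mu)\le c_0\log(1/r_\mu)\int_{|z|=1/2}u_\mu\le0,$$
and these integrals tend to zero.

A subsequence of the pairs converges to a pair $(a,s)$ that is admissible for $K_0$. The inclusions $\mu+(1-\mu)K_0\subset K_\mu\subset K_0$ show that $g_\mu\to g_0$ locally uniformly. Therefore $u_a=0$ on $|z|=1/2$. By Lem. 4, $a$ is a conformal map onto $\mathbb C\setminus K_0$, which we have just excluded.

**General-sum games are harder than zero-sum games.** We inscribe a thin rectangle. For $0<\delta<1$, the odd Schwarz–Christoffel map with
$$w\,\Phi_\delta'(w)=\sqrt{(w+w^{-1})^2/4-\delta}$$
sends $|w|>1$ onto the exterior of $[-u,u]\times[-v,v]$, where
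$$u=\int_0^{\pi/2}\sqrt{(\delta-\cos^2\varphi)_+}\,d\varphi\le\frac{\pi\delta}2,\qquad v=\int_0^{\pi/2}\sqrt{(\cos^2\varphi-\delta)_+}\,d\varphi .$$
By Fatou's lemma, $\liminf_{\delta\to0}(1-v)/\delta\ge\int_0^{\pi/2}d\varphi/(2\cos\varphi)=\infty$.

Let $k=h/(1-\delta)$ and $R=[\mu,\mu+2ku]\times[-kv,kv]$. The largest squared modulus on $R$ is $L^2-h^2(1-v^2)+O(\delta L^2)$, with an absolute implied constant. So $R\subset K$ for small $\delta$, and a single $\delta$ works for all $\kappa\ge2$.

By Prop. 2, $\rho_2\ge\rho_2(R)=\underline\rho(R)=e^{-\sigma}$, where
$$\mu=k\int_0^\sigma\sqrt{\cosh^2x-\delta}\,dx\ \ge\ \frac{h\sinh\sigma}{\sqrt{1-\delta}} .$$
Thus $\sinh\sigma<\mu/h$, which means $e^{-\sigma}>\sqrt{(\kappa-1)/(\kappa+1)}$. Keeping $\delta$ fixed also gives $\limsup\kappa\sigma\le\sqrt{1-\delta}<1$. ∎

## D Notched sectors

### D.1 Convergence factors of sectors

The first estimate below is a version of Chen et al. (2026, Thm. 1.9). The second shows that the two edges of a sector are already as hard as the whole sector.

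**Lemma 5.** *Let $k>1$.*

1. *If $\Delta\subset\{1\le|\lambda|\le k,\ |\arg\lambda|\le\theta\}$ is a convex shape with more than one point, then $\log(1/\underline\rho(\Delta))\ge k^{-\alpha}/(\pi e)$.*
2. *The shape $\Gamma_k=\{xe^{\pm i\theta}:1\le x\le k\}$ satisfies $\chi(\underline\rho(\Gamma_k))\ge k^\alpha/45$.*

*Proof.* For the first claim, compare the Green function $g$ of $\Delta$ with $v(\lambda)=\Re\big((-\lambda/(ek))^\alpha\big)$ on the domain $\{|\lambda|<ek,\ |\arg(-\lambda)|<\pi-\theta\}$. On the straight sides, $v=0\le g$. On the arc, $g\ge\log(|\lambda|/k)=1\ge v$. So $g\ge v$ throughout. Averaging $g\ge0$ over the unit circle gives
$$g(0)\ge\frac{(ek)^{-\alpha}}{\pi\alpha}\ge\frac{k^{-\alpha}}{\pi e}.$$

For the second claim, we may assume $k>16$, since $\chi\ge1$. Let $p\in\mathcal P_t$, $\varepsilon=\max_{\Gamma_k}|p|$ and $u=\max\big(0,t^{-1}\log(|p|/\varepsilon)\big)$. This function is continuous and subharmonic, and it vanishes on $\Gamma_k$. Applying (A4) to one segment gives $u\le\log9<3$ on $|\lambda|\le k$. Let $m=\max_{|\lambda|\le1}u$.

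The set $\{1<|\lambda|<k\}\setminus\Gamma_k$ consists of two annular sectors. Each has opening $\pi/b$ for some $b\ge\alpha$, and $w=(\pm\lambda)^b$ maps it onto a right half-annulus.

The function $\psi(w)=\frac4\pi\Re\arctan w$ is harmonic on the right half of the unit disc. It equals $0$ on the diameter and $1$ on the open semicircle, and $0\le\psi(w)\le4|w|/\pi$. The maximum principle gives
$$u\le m\,\psi(1/w)+3\,\psi(w/k^b).$$
On $|\lambda|=16$ we have $|w|\ge4$ and $|w|/k^b\le16k^{-\alpha}$. Therefore
$$m\le\max_{|\lambda|=16}u\le\frac m\pi+\frac{192}\pi k^{-\alpha},$$
so $m\le90k^{-\alpha}$. Since $t^{-1}\log(1/\varepsilon)\le u(0)\le m$, the claim follows from (4). ∎

### D.2 Inner and outer costs multiply

*Proof of Lem. 2.* The case $s_0=s_1$ is immediate, so assume $s_0<s_1$. Put
$$b=\underline\rho(\Gamma),\qquad c=\frac{\sqrt{s_1}-\sqrt{s_0}}{\sqrt{s_1}+\sqrt{s_0}},\qquad r=\frac{b+c}{1+bc}.$$
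Then $\chi(r)=\chi(b)\chi(c)$ is the value in the statement.

Let $p=1-aq$ with $\deg q\le t-1$, and let $\varepsilon=\max_X|p|$. Expand
$$p(sw,s)=\sum_{j=0}^tw^jc_j(s).$$
Here $c_0=1$, and each $c_j$ is a real polynomial of degree at most $t$ that is divisible by $s^j$.

Every real polynomial $f$ of degree at most $k$ satisfies $|f(0)|\le b^{-k}\max_\Gamma|f|$. By Hahn–Banach, evaluation at $0$ extends from these polynomials to a linear functional $\Lambda_k$ on all real polynomials, with the same bound. Set $\Lambda_{-1}=0$ and
$$h_k(s)=\sum_{j=0}^t(\Lambda_k-\Lambda_{k-1})(w^j)\,c_j(s),\qquad0\le k\le t .$$
These polynomials have degree at most $t$ and satisfy:

- $\sum_kh_k=1$, because $\Lambda_t$ evaluates polynomials of degree at most $t$ at $0$;
- $s^k$ divides $h_k$, because $\Lambda_k-\Lambda_{k-1}$ annihilates $w^j$ for $j<k$;
- $|h_k|\le2b^{-k}\varepsilon$ on $[s_0,s_1]$.

The map $s(z)=\frac{s_0+s_1}2-\frac{s_1-s_0}4(z+z^{-1})$ sends the unit circle onto $[s_0,s_1]$ and vanishes at $c$. So $z^th_k(s(z))$ is a polynomial with a zero of order at least $k$ at $c$. The maximum principle yields
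$$|z^th_k(s(z))|\le2b^{-k}\varepsilon\left|\frac{z-c}{1-cz}\right|^k,\qquad|z|\le1 .$$
At $z=r$ the fraction equals $b$. Summing over $k$ gives $r^t\le2(t+1)\varepsilon$.

The same bound applies to $p^j$, so $r^{jt}\le2(jt+1)\varepsilon^j$. Taking $j$-th roots and letting $j\to\infty$ gives $r^t\le\varepsilon$. ∎

### D.3 Proof of Theorem 3

We use throughout that $\underline\rho$ is invariant under positive scaling.

**Three or more players.** Lem. 5, applied to the convex hull of $V$ with $k=\kappa/\cos\theta$, gives
$$\chi(\rho_n(V))\le\chi(\underline\rho(V))=O(\kappa^\alpha).$$

For the lower bound, we may assume $\kappa>5/2$. Let
$$K'=\{u(1\pm iT):\mu\le u\le2L/5\}\subset V,\qquad\lambda_0=L(1+3iT/5).$$
A point of $\lambda_0-K'/2$ has the form $x+iTy$, with $x=L-u/2$ and $y=3L/5\mp u/2$. Since $u\le2L/5$, we have $\mu\le x\le L$ and $x/2\le y\le x$. As $\tau\ge2$, this point lies in $V$. Prop. 1 and Lem. 5 give $\chi(\rho_n(V))\ge(2\kappa/5)^\alpha/45$ for all $n\ge3$.

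**Two players, lower bound.** Let
$$\Gamma=\Big\{u(1\pm iT):\frac2{\tau+1}\le u\le1\Big\},\qquad s_0=\frac{(\tau+1)\mu}2,\qquad s_1=\frac{(\tau+1)L}{2\tau}.$$
By (A4), $\underline\rho(\Gamma)>0$. For $s\in[s_0,s_1]$ and $u$ in this range,
$$\mu\le su\le s(2-u)\le L,\qquad u\le2-u\le\tau u .$$
So both $a=su(1\pm iT)$ and $2s-a$ belong to $V$. The set $X$ of Lem. 2 is thus contained in $X(V)$. By (2), Lem. 2 and Lem. 5,
$$\chi(\rho_2(V))\ge\frac1{45}\sqrt{\frac\kappa\tau}\Big(\frac{\tau+1}2\Big)^\alpha .$$

**Two players, upper bound.** A normal matrix with spectrum in $V$ satisfies (5), as one sees in a unitary eigenbasis. From now on we assume only (5).

The diagonal blocks of $S$ vanish, so $DSD=-S$ and $D|S|D=|S|$. Consequently,
$$DHD\preceq\frac\tau T|S|\preceq\tau H .$$
Since $A_{\rm d}=(H+DHD)/2$, the symmetric matrix $P=A_{\rm d}+\tau\mu I$ satisfies
$$H/2\preceq P\preceq2\tau H,\qquad\tau\mu I\preceq P\preceq2LI .$$

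Let $k=\lceil\sqrt{2\kappa/\tau}\,\rceil$. By (A4), some $p\in\mathcal P_k$ has $|p|\le1/2$ on $[\tau\mu,2L]$. The matrix $R=(I-p(P))P^{-1}$ is a polynomial of degree at most $k-1$ in $A_{\rm d}$, and
$$\frac1{4\tau}H^{-1}\preceq\frac12P^{-1}\preceq R\preceq\frac32P^{-1}\preceq3H^{-1}.$$
We also have $\pm iS\preceq|S|\preceq TH$. Hence the numerical range of $G=R^{1/2}AR^{1/2}$ lies in the trapezoid
$$\Delta=\{x+iy:\ 1/(4\tau)\le x\le3,\ |y|\le Tx\}.$$

Run the polynomial method attaining $E_j(\Delta)$, with residual polynomial $p_j$, on the field $RF$. Its error operator is $R^{1/2}p_j(G)R^{-1/2}$. The condition number of $R$ is at most $6\kappa/\tau$. By (A1), the norm of the error operator is at most
$$(1+\sqrt2)\sqrt{6\kappa/\tau}\;E_j(\Delta).$$

Once $F(0)$ is known, a product with $A_{\rm d}$ takes one round, because
$$A_{\rm d}(x,y)=\big(F_1(x,0),\,F_2(0,y)\big)-F(0).$$
An evaluation of $RF$ therefore takes at most $k$ rounds. By Lem. 5,
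$$\log\frac1{\rho_2(V)}\ge\frac1k\log\frac1{\underline\rho(\Delta)}\ge\frac1{\pi ek}\Big(\frac{\cos\theta}{12\tau}\Big)^\alpha .$$
With (4), this gives $\chi(\rho_2(V))=O\big(\sqrt\kappa\,\tau^{\alpha-1/2}\big)$. ∎
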